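# Inverting generative models from inexact weights: Sharp limits on improving PLUGIn

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a latent code $x\in\mathbb R^{n_0}$ from $\mathcal G(x)+\epsilon$, where $\mathcal G$ is a $d$-layer ReLU network with Gaussian weights. The guarantee for the PLUGIn algorithm requires widths $n_i\gtrsim5^in_0$ and has the noise term $\sqrt{4^dn_0/n_d}\,\|\epsilon\|$. We determine how far the bases 5 and 4 can be lowered when the weights are known only up to independent Gaussian errors of a fixed relative size $\nu\in(0,\frac12]$. The first step of PLUGIn tolerates such errors. For recovery to constant relative accuracy, the optimal bases are $b$ and $2b$, where

$$b=\frac{1+\nu^2}{1-\theta/\pi},\qquad \tan\theta-\theta=\pi\nu^2,\qquad 0<\theta<\frac\pi2 .$$

One multiplication by a static matrix attains both bases, and no estimator does better, whatever its running time. In particular, networks of constant width need width $b^dn_0$, up to a factor polynomial in $d$, even when $\epsilon=0$. The lower bounds assume that $n_i\ge n_0$ and that $d$ and $\log n_i$ are at most a small multiple of $n_0$. In this range, every choice of hidden widths requires an output width exponential in $d$.

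## 1 Introduction

We consider the estimation of a vector $x^*\in\mathbb R^{n_0}$ from

$$y=\mathcal G(x^*)+\epsilon,\qquad \mathcal G(x)=\sigma(A_d\,\sigma(A_{d-1}\cdots\sigma(A_1x)\cdots)), \tag{1}$$

where $\sigma=\max(\cdot,0)$ and $A_i\in\mathbb R^{n_i\times n_{i-1}}$ has i.i.d. $\mathcal N(0,1/n_i)$ entries. This is a basic model for inverse problems with generative priors [2, 3, 4]. Joshi, Li, Plan and Yılmaz [1] proposed the iteration

$$\textbf{PLUGIn:}\qquad x^{k+1}=x^k-2^dA_1^\intercal\cdots A_d^\intercal\big(\mathcal G(x^k)-y\big). \tag{2}$$

They proved that its error falls to $O(\sqrt{4^dn_0/n_d}\,\|\epsilon\|)$ if $n_i\gtrsim5^in_0$, up to log factors, and $\epsilon$ is independent of the weights. Since $\|\mathcal G(x)\|^2\approx2^{-d}\|x\|^2$, scaling accounts for only a factor $2^d$ of the $4^d$.

The remaining exponential factors may look like a weakness of the algorithm. Cocola [5] showed that, for small noise, a gradient method needs only $n_i\gtrsim\mathrm{poly}(d)\,n_0$, up to log factors, and loses no exponential factor beyond scaling. Matzberger and Prochno [6] showed that in the normalized infinite-width model the optimal amplification of worst-case noise is linear in $d$. Both results use the exact weights.

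The static matrix in (2) does not need the exact weights. It is linear in each $A_i$, so independent mean-zero errors in the weights add no bias to the first step from $x^0=0$. We ask how much of the exponential cost must be paid by *any* method that tolerates such errors. Our contributions, for Gaussian errors of fixed relative size $\nu\le\frac12$, are as follows.

1. We give a static matrix that recovers $x^*$ approximately, with the bases 5 and 4 replaced by $b$ and $2b$.
2. We prove that no estimator achieves a smaller base for the widths. The bound is sharp up to $\mathrm{poly}(d)$ for constant-width networks, and up to a constant when the hidden layers satisfy $n_i\ge5^in_0$. For arbitrary hidden widths we prove an exponential bound with a smaller base.
3. When $n_i\ge5^in_0$ for all $i$, we prove that the noise term $\sqrt{(2b)^dn_0/n_d}\,\|\epsilon\|$ cannot be improved by more than a constant.

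The lower bounds hold in the range of dimensions given in A4 below.

The closest earlier work concerns signal propagation. Building on [7], Pretorius et al. [8] computed the rate at which noisy ReLU networks of infinite width forget the correlation between two inputs. Our $1/b$ is that rate. It does not by itself limit an estimator, which sees the weights and might decode the internal noise. The same issue arises for the Kesten–Stigum bound on trees [11], which is not always the reconstruction threshold. For multi-layer models of fixed depth, message passing algorithms [9] and variational formulas for the limiting mutual information [10] are available. We do not know of a lower bound exponential in depth derived from them.

Our estimator resembles one backward sweep of the algorithm in [9]. Our lower bound uses the link between hypercontractivity and information loss found by Ahlswede and Gács [12]. Klartag and Regev [13] used hypercontractivity on the sphere to study random rotations in a different problem.

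**Organization of the paper**: Section 2 states the results and Section 3 outlines the lower bounds. Section 4 discusses an extension and the limitations. The appendices contain complete proofs.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm [15]. For measures, $\|P-P'\|_1$ is the $L^1$ distance between densities. Scalar functions act on vectors entrywise, and $f^{\circ l}$ is the $l$-th iterate of $f$. The map $\mathcal G_i$ consists of the first $i$ layers. All constants are positive and **depend only on $\nu$**. The constants $c_0,C_0$ are fixed, while $c,C$ may change between occurrences and do not depend on $c_0,C_0$.

## 2 Main Results

We consider the following problem.

$$\begin{aligned}&\text{Let: } y=\mathcal G(x^*)+\epsilon.\\ &\text{Given: } y \text{ and inexact weights } \hat A_1,\dots,\hat A_d.\\ &\text{Estimate: } x^*.\end{aligned}$$

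We assume:

A1. The matrices $A_i$ are independent, with i.i.d. $\mathcal N(0,1/n_i)$ entries.

A2. $\hat A_i=A_i+\nu E_i$, where $(E_i)$ is an independent copy of $(A_i)$ and $\nu\in(0,\frac12]$ is known.

A3. The code $x^*$ and the noise $\epsilon$ are independent of these matrices.

Let $\theta\in(0,\pi/2)$ solve $\tan\theta-\theta=\pi\nu^2$. Put

$$b=\frac{1+\nu^2}{1-\theta/\pi},\qquad \tau=\frac1{1+\nu^2},\qquad r=\cos\theta,\qquad B_i=\sqrt{\tau n_i}\,\hat A_i .$$

The entries of $B_i$ are standard normal. Since $\theta<1.1$, we have $1<b<2$. With $g\sim\mathcal N(0,1)$, define

$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad f(\rho)=\kappa(\tau\rho),$$

$$\psi(t)=\mathbb E\,\sigma(\sqrt r\,t+\sqrt{1-r}\,g),\qquad \phi=\psi'\big/\sqrt{\mathbb E\,\psi'(g)^2}.$$

Our estimator starts with a forward pass that does not use $y$. Draw an independent $g_1\sim\mathcal N(0,I_{n_1})$ and set

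$$\mu_i=\psi(g_i)/\|\psi(g_i)\|,\qquad g_{i+1}=B_{i+1}\mu_i . \tag{3}$$

Let $D_i=\operatorname{diag}(\phi(g_i))$, $\Pi_i=I-\mu_i\mu_i^\intercal$ and $\Gamma_i=b^{i/2}(f^{\circ i})'(0)$. The estimate is

$$\hat x=2^{d/2}\,\Gamma_d^{-1}U_d^\intercal y,\qquad\text{where}\quad U_0=I,\quad U_i=n_i^{-1/2}\,\Pi_iD_iB_iU_{i-1}. \tag{4}$$

**Theorem 1.** *Assume A1–A3 and suppose $\omega:=\sum_{i=1}^d\sqrt{b^in_0/n_i}\le c$. With probability at least $0.9$, the estimate (4) satisfies*

$$\|\hat x-x^*\|\le C\omega\|x^*\|+C\sqrt{(2b)^dn_0/n_d}\,\|\epsilon\| .$$

*The same statement holds for the first PLUGIn step $2^d\hat A_1^\intercal\cdots\hat A_d^\intercal y$ with $b$ replaced throughout by $2(1+\nu^2)$.*

For the lower bounds we fix a sufficiently small $c_0$ and a sufficiently large $C_0$, and also assume:

A4. We have $d\le c_0n_0$ and $n_0\le n_i\le e^{c_0n_0}$ for all $i$. The code is $x^*=tu$, where $u$ is uniform on $\mathbb S^{n_0-1}$ and $t$ is uniform on $[1,2]$, independently of each other and of everything else.

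An *estimator* is any measurable, possibly randomized, function of $(y,\hat A_1,\dots,\hat A_d)$. We call its output *aligned* if it is nonzero and makes an angle of at most $60^\circ$ with $x^*$. An output with error at most $\frac12\|x^*\|$ is aligned.

**Theorem 2.** *Assume A1–A4 and $\epsilon=0$. Every estimator is aligned with probability at most $0.1$ in each of the following cases:*

*(a) $n_d\le c_0(1+\nu^2/2)^dn_0$;*

*(b) $n_d\le c_0d^{-C_0}b^dn_0$, and $n_i\ge n_d$ for $1\le i<d$;*

*(c) $n_d\le c_0b^dn_0$, and $n_i\ge5^in_0$ for $1\le i<d$.*

**Theorem 3.** *Assume A1–A4 and $n_i\ge5^in_0$ for $1\le i\le d$. If $\epsilon\sim\mathcal N(0,s^2I)$ and $(2b)^dn_0s^2\ge1/c_0$, then every estimator is aligned with probability at most $0.1$.*

For constant width, Theorems 1 and 2(b) give the following corollary.

**Corollary 1.** *Assume A1–A4, $\epsilon=0$ and $n_1=\dots=n_d=n$. If $n\ge Cb^dn_0$, then (4) has error at most $\frac12\|x^*\|$ with probability at least $0.9$. If $n\le c_0d^{-C_0}b^dn_0$, no estimator achieves this with probability above $0.1$.*

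**Remark 1** (Optimality of the two bases). For $b'>b$, Theorem 1 shows that $n_i\ge K(b')^in_0$ suffices for approximate recovery when $K=K(\nu,b')$ is large. For $1\le b'<b$, no $K$ suffices: apply Corollary 1 with $n=\lceil K(b')^d\rceil n_0$, taking $d$ and then $n_0$ large.

For the noise term, take $(2b)^dn_0s^2=1/c_0$ in Theorem 3. Since $\|\epsilon\|\le2s\sqrt{n_d}$ with high probability, no estimator satisfies

$$\|\hat x-x^*\|\le\tfrac14\|x^*\|+\tfrac{\sqrt{c_0}}8\sqrt{(2b)^dn_0/n_d}\,\|\epsilon\|$$

with probability $\frac12$. By averaging, each estimator also fails on some fixed $x^*$ that does not depend on the weights.

**Remark 2** (A cube-root law). As $\nu\to0$,

$$b=1+(3\nu^2/\pi^2)^{1/3}+O(\nu^{4/3}).$$

The loss per layer is thus of the order of the cube root of the error variance. For $\nu=0.01$, $0.1$ and $0.5$, the base $b$ is about $1.032$, $1.176$ and $1.903$. So errors with 1% of the variance of the weights cost about 18% in width per layer.

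## 3 Proof Outline

Given $B_l$, the matrix $\sqrt{n_l}A_l$ has mean $\sqrt\tau B_l$ and independent Gaussian entries of variance $1-\tau$. The directions of the hidden states therefore form a Markov chain.

We may insert independent Haar orthogonal matrices $O_l$ between the layers and reveal them. Indeed, with $O_0=I$, the pairs $(A_lO_{l-1},\hat A_lO_{l-1})$ have the original joint law. The chain becomes

$$z_l=\sqrt\tau B_lv_{l-1}+\sqrt{1-\tau}\,\zeta_l,\qquad v_l=O_l\frac{\sigma(z_l)}{\|\sigma(z_l)\|},\qquad v_0=u, \tag{5}$$

where the $\zeta_l$ are hidden, independent standard Gaussian vectors. If $\sigma(z_l)=0$, the fraction denotes a fixed unit vector.

An *experiment* on a sphere is a measurable family $P=(P_v)$ of sub-probability measures on a standard Borel space, indexed by unit vectors. It is *$H$-Lipschitz* if $\|P_v-P_{v'}\|_1\le H\|v-v'\|$. It has *radius at most $\Lambda\ge0$* if there is a probability measure $Q$ with $P_v\ll Q$ and

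$$\int(dP_v/dQ)^2\,dQ\le e^\Lambda\quad\text{for all }v.$$

The radius bounds the information that a draw from $P_v$ carries about $v$.

Let $P$ be an experiment at layer $j$, that is, on $\mathbb S^{n_j-1}$. Its *pull-back* to layer $i<j$ starts from $v_i=v$ and runs (5). It outputs $(B_l,O_l)_{i<l\le j}$ together with a draw from $P_{v_j}$. Our goal is to bound the radius at layer 0 by $n_0/16$.

**The Special Case**

Suppose first that the hidden layers are wide. Two runs of (5) with independent $\zeta_l$ share a large component along a vector $\mu_j$ that can be computed from the revealed matrices. Their other components are nearly orthogonal. The next lemma turns this into an information bound for an arbitrary experiment.

**Lemma 1.** *Let $n\ge4$ and let $P$ be an $H$-Lipschitz experiment on $\mathbb S^{n-1}$ of radius at most $\Lambda$. There are probability measures $(Q_\mu)$ such that, for all unit vectors $\mu,v,v'$ and a Haar orthogonal matrix $O$,*

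$$\mathbb E\int\frac{dP_{Ov}\,dP_{Ov'}}{dQ_{O\mu}}\le(2+\pi H)\,\mathbb E\,e^{3\Lambda(|\varrho|+|W|)} .$$

*Here $\varrho$ is the cosine of the angle between the projections of $v,v'$ onto $\mu^\perp$, with $\varrho=1$ if either vanishes. The variable $W$ is one coordinate of a uniform point of $\mathbb S^{n-3}$.*

Call an experiment *regular* if it is $(e^{c_0n_0}/\nu)$-Lipschitz. Lemma 1 gives the following contraction estimate.

**Lemma 2.** *Assume A4. If $P$ is a regular experiment at layer $j$ of radius at most $\Lambda$, then so is its pull-back to layer $i<j$. The radius of the pull-back is also at most*

$$C\bigg[\Lambda b^{\,i-j}+\Lambda^2\Big(\sum_{l=i+1}^j\frac{b^{\,l-j}}{\sqrt{n_l}}\Big)^2+c_0n_0\bigg]. \tag{6}$$

When $n_l\ge5^ln_0$, one application of (6) proves Theorems 2(c) and 3.

**The General Case**

At constant width $n$, the output has radius of order $n$. The quadratic term in (6) is then also of order $n$, so one application gives nothing. We first couple two runs through the same $\zeta_l$. This loses information at a slower rate, but works for all widths and proves Theorem 2(a). After a bounded number of layers, the radius is a small fraction of $n$. We then apply (6) repeatedly, on blocks of geometrically growing length. Each of the $O(\log d)$ blocks loses a constant factor, which accounts for $d^{C_0}$ in Theorem 2(b).

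## 4 Final Remarks

**Extension to noise in the hidden layers**

For a single input, $A_ih$ has the conditional law of $\tau\hat A_ih+\sqrt{(1-\tau)/n_i}\,\|h\|\zeta_i$. All three theorems therefore also describe a network with exactly known weights $\tau\hat A_i$, whose pre-activations receive Gaussian noise of relative size $\nu$.

**Limitations**

The lower bounds need $\nu>0$ and do not apply to the exactly known, deterministic network of [1]. The constants depend on $\nu$, so we make no claim when $\nu$ tends to zero with $d$. The errors are Gaussian, and we do not treat deterministic rounding. For slowly expanding profiles $n_i\asymp(b')^in_0$ with $1+\nu^2/2<b'<b$, our theorems do not decide whether recovery is possible.

# Appendices

## A Some Results on Gaussian Layers

For standard normal $g,g'$ with correlation $\rho$, we use the standard formulas

$$2\,\mathbb E\,\sigma(g)\sigma(g')=\kappa(\rho),\qquad 2\,\mathbb P(g>0,g'>0)=\kappa'(\rho)=1-\frac{\arccos\rho}\pi .$$

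Put $q=\kappa(r)\in(0,1)$. Writing out the expectation that defines $\psi$ gives

$$2\,\mathbb E\,\psi(g)^2=q,\qquad2\,\mathbb E\,\psi(g)\sigma(g')=\kappa(\sqrt r\rho),\qquad\mathbb E\,\phi(g)\sigma'(g')=\frac{\kappa'(\sqrt r\rho)}{\sqrt{2\kappa'(r)}} . \tag{7}$$

The equation for $\theta$ gives $q=r(1+(\tan\theta-\theta)/\pi)=r/\tau$. Hence

$$f(q)=q,\qquad f'(q)=\tau\kappa'(r)=1/b .$$

**Lemma 3.** *For all $l\ge0$ and $\rho\in[-1,1]$, we have $cb^{-l}\le(f^{\circ l})'(\rho)\le Cb^{-l}$.*

*Proof.* On $[-1,1]$ we have $c\le f'\le\tau$ and $|f''|\le C$. Thus $|f^{\circ m}(\rho)-q|\le2\tau^m$, and $|\log(bf'(f^{\circ m}(\rho)))|\le C\tau^m$. Sum over $m<l$ and use the chain rule. $\square$

Fix unit vectors $v_i,v_i',\mu_i$ at layer $i$. Let $v_l,v_l'$ follow (5) with the same $(B_l,O_l)$ and independent $\zeta_l,\zeta'_l$. Let $g_l=B_l\mu_{l-1}$ and $\mu_l=O_l\psi(g_l)/\|\psi(g_l)\|$.

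**Lemma 4.** *Let $X_l$ be one of $\langle v_l,v_l'\rangle$, $\sqrt q\langle v_l,\mu_l\rangle$ and $\sqrt q\langle v_l',\mu_l\rangle$. Then*

$$\big\|X_j-f^{\circ(j-i)}(X_i)\big\|_{\psi_2}\le C\sum_{l=i+1}^jb^{\,l-j}n_l^{-1/2}.$$

*The same holds if all $O_l=I$.*

*Proof.* Condition on the layers before $l$. The coordinates of $(z_l,z_l')$ are i.i.d. standard normal pairs with correlation $\tau\langle v_{l-1},v'_{l-1}\rangle$. Those of $(z_l,g_l)$ have correlation $\sqrt\tau\langle v_{l-1},\mu_{l-1}\rangle$, and similarly for $(z_l',g_l)$.

In each case $X_l$ is a function of three empirical second moments, and this function is Lipschitz near their means. By (7) and $r=\tau q$, its value at the means is $f(X_{l-1})$. The summands are sub-exponential. So Bernstein's inequality gives, for $\xi_l=X_l-f(X_{l-1})$ and $t\le c$,

$$\mathbb P(|\xi_l|>t)\le Ce^{-cn_lt^2}.$$

Since $|\xi_l|\le2$, this holds for all $t$ after decreasing the constant in the exponent. Hence $\|\xi_l\|_{\psi_2}\le Cn_l^{-1/2}$. Finally, Lemma 3 gives

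$$|X_j-f^{\circ(j-i)}(X_i)|\le\sum_{l=i+1}^j\big|f^{\circ(j-l)}(X_l)-f^{\circ(j-l)}(f(X_{l-1}))\big|\le C\sum_{l=i+1}^jb^{\,l-j}|\xi_l| .$$

The triangle inequality for $\|\cdot\|_{\psi_2}$ finishes the proof. $\square$

## B Preliminaries and Proof for Lemma 1

**Preliminaries**

Give $\mathbb S^{n-2}$ the uniform probability measure, and write $F=\sum_{l\ge0}F_l$ for the expansion of $F\in L^2$ in spherical harmonics. Beckner's hypercontractivity theorem for the Poisson semigroup [14] gives

$$\sum_l\alpha^l\|F_l\|_2^2\le\|F\|_{1+\alpha}^2,\qquad0\le\alpha\le1. \tag{8}$$

Let $(w,w')$ be a uniform pair in $\mathbb S^{n-2}$ with $\langle w,w'\rangle=\varrho$. The Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials [16] give, for $F,F'\in L^2$,

$$\mathbb E\,F(w)F'(w')=\sum_l\mathbb E\big(\varrho+\mathrm i\sqrt{1-\varrho^2}\,W\big)^l\,\langle F_l,F'_l\rangle .$$

Set $\alpha=|\varrho+\mathrm i\sqrt{1-\varrho^2}\,W|\le\min(1,|\varrho|+|W|)$. Cauchy–Schwarz and (8) yield

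$$\mathbb E\,F(w)F'(w')\le\mathbb E_W\,\|F\|_{1+\alpha}\|F'\|_{1+\alpha}. \tag{9}$$

**Proof for Lemma 1**

Let $Q$ witness the radius bound, and let $L(v,y)$ be a jointly measurable density of $P_v$ with respect to $Q$. Fix a unit vector $\mu$. For $\vartheta\in[0,\pi]$ and unit $w\perp\mu$, define

$$F_{\vartheta,y}(w)=L(\mu\cos\vartheta+w\sin\vartheta,\,y),\qquad\ell_\vartheta(y)=\|F_{\vartheta,y}\|_1 .$$

The map $\vartheta\mapsto\ell_\vartheta$ is $H$-Lipschitz into $L^1(Q)$. For $\vartheta_1<\dots<\vartheta_m$, we have $\max_k\ell_{\vartheta_k}\le\ell_{\vartheta_1}+\sum_k|\ell_{\vartheta_{k+1}}-\ell_{\vartheta_k}|$. So the supremum $\ell^*$ of $\ell_\vartheta$ over rational $\vartheta$ satisfies $\int\ell^*dQ\le1+\pi H$. By continuity in $L^1$, each $\ell_\vartheta$ is at most $\ell^*$ almost everywhere. Define

$$dQ_\mu=Z^{-1}(1+\ell^*)\,dQ,\qquad Z=\int(1+\ell^*)\,dQ\le2+\pi H.$$

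We claim that, for all $\vartheta$ and all $\alpha\in[0,1]$,

$$\int\frac{\|F_{\vartheta,y}\|_{1+\alpha}^2}{1+\ell^*(y)}\,dQ(y)\le e^{3\alpha\Lambda}. \tag{10}$$

If $\alpha\ge\frac13$, the left side is at most $\int\|F_{\vartheta,y}\|_2^2\,dQ\le e^\Lambda$.

If $\alpha<\frac13$, put $p=\frac{1+\alpha}{1-\alpha}\in[1,2)$. Hölder's inequality gives $\|F\|_{1+\alpha}^2\le\|F\|_1\|F\|_p$. The left side of (10) is therefore at most

$$\int\|F_{\vartheta,y}\|_p\,dQ\le\Big(\iint F^p\Big)^{1/p}\le\Big(\iint F\Big)^{\frac{2-p}p}\Big(\iint F^2\Big)^{\frac{p-1}p}\le e^{\Lambda(p-1)/p},$$

where the double integrals are over $w$ and $y$. Since $(p-1)/p\le2\alpha$, the claim follows.

Now condition on $O\mu$, and use the construction above at this vector. The vectors $Ov,Ov'$ make fixed angles $\vartheta,\vartheta'$ with $O\mu$. Their directions $w,w'$ orthogonal to it form a uniform pair with inner product $\varrho$. If one direction is undefined, we may take $w=w'$. Apply (9) for each $y$, then Cauchy–Schwarz in $y$, and then (10). The conditional expectation is at most $Z\,\mathbb E_We^{3\alpha\Lambda}$, which proves the lemma. $\square$

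## C Proofs for Theorems 2 and 3

Note that A4 implies $n_0\ge1/c_0$.

*Proof of Lemma 2.* The pull-back depends on $v$ only through the law of $(B_{i+1},z_{i+1})$. For two inputs $v,v'$, the Kullback–Leibler divergence between these laws is

$$\frac{\tau\,\mathbb E\|B_{i+1}(v-v')\|^2}{2(1-\tau)}=\frac{n_{i+1}\|v-v'\|^2}{2\nu^2}. \tag{11}$$

Pinsker's inequality gives regularity. To see that the radius does not increase, use the product of $Q$ with the law of the revealed matrices and apply Jensen's inequality.

For (6) we use a different reference measure. Fix any unit vector $\mu_i$, draw the revealed matrices, and compute $\mu_j$ as in Appendix A. Then draw from the measure $Q_{\mu_j}$ of Lemma 1. This reference measure does not depend on $v$.

Expanding the square of the density introduces two runs $v_l,v_l'$, both started at $v$. The last rotation $O_j$ is independent of the three vectors it rotates. By Lemma 1, the second moment of the density is thus

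$$\mathbb E\int\frac{dP_{v_j}\,dP_{v_j'}}{dQ_{\mu_j}}\le e^{Cc_0n_0}\,\mathbb E\,e^{3\Lambda(|\varrho|+|W|)} . \tag{12}$$

Let $\rho,p,p'$ be the three quantities of Lemma 4 at layer $j$. Near $(\rho,p,p')=(q,q,q)$,

$$\varrho=\frac{\rho-pp'/q}{\sqrt{(1-p^2/q)(1-p'^2/q)}} .$$

This function is smooth near that point and vanishes at it, and $|\varrho|\le1$ always. Hence $|\varrho|\le C(|\rho-q|+|p-q|+|p'-q|)$ everywhere. Lemmas 3 and 4, together with $\|W\|_{\psi_2}\le Cn_j^{-1/2}$, give

$$|\varrho|+|W|\le Cb^{\,i-j}+Y,\qquad\|Y\|_{\psi_2}\le V:=C\sum_{l=i+1}^jb^{\,l-j}n_l^{-1/2}.$$

Since $\lambda Y\le\lambda^2V^2/4+Y^2/V^2$, we have $\mathbb Ee^{\lambda Y}\le2e^{\lambda^2V^2/4}$. Using this in (12) with $\lambda=3\Lambda$ proves (6). $\square$

Let $P^{(d-1)}$ be the experiment at layer $d-1$ that outputs $(B_d,z_d)$. Let $P^{(j)}$ be its pull-back to layer $j$, and put $\tau_1=1/(1+\nu^2/2)$.

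**Lemma 5.** *Assume A4 and let $0\le j<d$. There is a regular experiment $\tilde P$ of radius at most $C(n_d\tau_1^{d-j}+1)$ such that each $\tilde P_v$ satisfies $\tilde P_v\le P_v^{(j)}$ and has mass at least $0.99$.*

*Proof.* Run (5) from $v$ and from a fixed unit vector $v^0$, with the same matrices and the **same** $\zeta_l$. Put $\rho_l=\langle v_l,v_l^0\rangle$. Given the past, the coordinates of $(z_l,z_l^0)$ have correlation $1-\tau(1-\rho_{l-1})$. Since $\kappa(\rho)\ge\rho$,

$$\mathbb E\big[\|\sigma(z_l)-\sigma(z_l^0)\|^2\,\big|\,\text{past}\big]\le n_l\tau(1-\rho_{l-1}).$$

As $\tau<\tau_1$, both $\|\sigma(z_l)\|^2$ and $\|\sigma(z_l^0)\|^2$ exceed $\tau n_l/(2\tau_1)$, except with probability $Ce^{-cn_l}$. When they do,

$$1-\rho_l\le\frac{\|\sigma(z_l)-\sigma(z_l^0)\|^2}{2\|\sigma(z_l)\|\,\|\sigma(z_l^0)\|}\le\frac{\tau_1}{\tau n_l}\|\sigma(z_l)-\sigma(z_l^0)\|^2 .$$

Therefore $\mathbb E(1-\rho_l)\le\tau_1\mathbb E(1-\rho_{l-1})+Ce^{-cn_0}$.

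Revealing $\zeta_{j+1},\dots,\zeta_{d-1}$ can only increase the divergence. By (11) and $n_d\le e^{c_0n_0}$,

$$\mathrm{KL}\big(P^{(j)}_v\,\|\,P^{(j)}_{v^0}\big)\le\nu^{-2}n_d\,\mathbb E(1-\rho_{d-1})\le K:=C(n_d\tau_1^{d-j}+1).$$

Let $Q=P^{(j)}_{v^0}$ and $L_v=dP_v^{(j)}/dQ$. Since $t\log t\ge-1$, the positive part of $\log L_v$ has mean at most $K+1$ under $P^{(j)}_v$. Set $\Lambda=100(K+1)$ and $d\tilde P_v=\min(L_v,e^\Lambda)\,dQ$. Markov's inequality shows that the lost mass is at most $0.01$. The radius is at most $\Lambda$. Finally, $P^{(j)}$ is regular by (11), and truncation does not increase $L^1$ distances. $\square$

*Proof of Theorems 2 and 3.* By conditioning, we may assume that the estimator is deterministic.

**Step 1: Removing the norm.** Write $y=tRw+\epsilon$, where $R=\prod_l\|\sigma(z_l)\|/\sqrt{n_l}$ and $w=\sigma(z_d)/\|\sigma(z_d)\|=O_d^\intercal v_d$. Unconditionally, the $z_l$ are independent standard Gaussian vectors. Hence $2^dR^2$ has mean 1 and variance $\prod_l(1+5/n_l)-1\le e^{5c_0}-1$. It follows that $2^{d/2}R\in[\frac12,2]$ with probability at least $0.99$.

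On this event, condition on everything except $t$. Then $2^{d/2}tR$ is supported in $[\frac12,4]$ and has density at most 2. Whether a vector is aligned depends on $x^*$ only through $u$. Therefore

$$\mathbb P(\text{aligned})\le0.01+7\sup_{0<N\le4\cdot2^{-d/2}}\mathbb P(\text{aligned when given }Nw+\epsilon\text{ in place of }y). \tag{13}$$

Fix $N$. In Theorem 2, the estimator's input is a function of the output of $P^{(0)}$. In Theorem 3, we have $Nw+\epsilon=O_d^\intercal(Nv_d+O_d\epsilon)$. So the input is a function of the output of the pull-back to layer 0 of the layer-$d$ experiment $\mathcal N(Nv,s^2I)$.

**Step 2: A small radius prevents alignment.** Suppose that, after discarding mass at most $0.01$ for each $u$, the experiment at layer 0 has radius at most $n_0/16$. Under its reference measure, the estimate is independent of $u$. It is then aligned with probability at most $e^{-n_0/8}$, by the standard bound on spherical caps. Cauchy–Schwarz bounds the probability on the right of (13) by

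$$0.01+e^{n_0/32}e^{-n_0/16}\le0.012 .$$

Thus (13) is below $0.1$. It remains to prove the radius bound in each case.

**Step 3: Theorem 2(a).** Lemma 5 with $j=0$ gives radius at most $C(c_0n_0+1)\le n_0/16$.

**Step 4: Theorems 2(c) and 3.** For Theorem 2(c), the inequalities $n_0\le n_d\le c_0b^dn_0$ force $d\ge2$. Lemma 5 with $j=d-1$ gives a regular experiment of radius at most $Cc_0b^dn_0$.

For Theorem 3, the reference measure $\mathcal N(0,s^2I)$ shows that the layer-$d$ experiment has radius at most $N^2/s^2\le16c_0b^dn_0$. This experiment is $(N/s)$-Lipschitz and $N/s\le\sqrt{n_d}$, so it is regular.

In both cases, (6) and $b<\sqrt5$ bound the radius at layer 0 by

$$Cc_0n_0+Cc_0^2n_0\Big(\sum_{l\ge1}(b/\sqrt5)^l\Big)^2\le n_0/16 .$$

**Step 5: Theorem 2(b).** Put $n=n_d$. All $n_l\ge n$ for $l\ge1$. By (6), there is a constant $K$ such that pulling back through $m$ layers turns a radius bound $\Lambda$ into

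$$K(b^{-m}+\Lambda/n)\Lambda+Kc_0n_0 . \tag{14}$$

Choose $C_0$ with $2K(0.8)^{C_0}\le\frac12$. Then choose $\eta>0$ such that $\eta\,l^{C_0}b^{-l/3}\le1$ for all $l\ge1$. Define

$$\Lambda_l=\eta\,n\,l^{C_0}b^{-l}.$$

Next choose an integer $m_0\ge1$, independent of $c_0$, such that for all small $c_0$ Lemma 5 gives radius at most $\eta nb^{-2}$ at layer $j=d-m_0$. This is possible because $n\ge1/c_0$. For small $c_0$, the hypothesis $n_0\le n\le c_0d^{-C_0}b^dn_0$ implies $j\ge1$ and $\Lambda_j\le\eta b^{m_0}c_0n_0\le n_0/16$. Let $l_*\le j$ be the first positive integer with $\Lambda_{l_*}\le n_0/16$.

We show by induction that the pull-back of this truncated experiment to layer $j-l$ has radius at most $\Lambda_l$, for $1\le l\le l_*$. For $l\le2$ this holds because pull-backs do not increase the radius.

For $l\ge3$, put $k=\lceil2l/3\rceil\le0.8\,l$. The choice of $\eta$ gives $\Lambda_k/n\le b^{k-l}$. The minimality of $l_*$ gives $\Lambda_l\ge\Lambda_{l-1}/b\ge n_0/32$, so $Kc_0n_0\le\Lambda_l/2$. Applying (14) from layer $j-k$ bounds the radius by

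$$2Kb^{k-l}\Lambda_k+\tfrac12\Lambda_l\le2K(0.8)^{C_0}\Lambda_l+\tfrac12\Lambda_l\le\Lambda_l .$$

This completes the induction. The radius at layer $j-l_*$, and hence at layer 0, is at most $n_0/16$. $\square$

## D Proof for Theorem 1

Condition on $x^*$ and $\epsilon$. The estimate is linear in $y$, so we treat signal and noise separately. For the signal, homogeneity lets us assume $\|x^*\|=1$. We use (5) with $O_l=I$ and $v_0=x^*$.

Add a dummy coordinate to the input space and let $\mu_0$ be its basis vector. Regard $g_1$ as the corresponding column of $B_1$, and add a zero row to $U_0$. Then $g_i=B_i\mu_{i-1}$ and $U_{i-1}^\intercal\mu_{i-1}=0$ for all $i\ge1$. Given the earlier layers, $B_iU_{i-1}$ is therefore independent of $g_i$. Since $\mathbb E\phi(g)^2=1$ and $\phi$ is bounded,

$$\mathbb E\|U_i\|_F^2\le\mathbb E\|U_{i-1}\|_F^2\le n_0,\qquad\mathbb E\|U_d^\intercal\epsilon\|^2\le C\frac{n_0}{n_d}\|\epsilon\|^2 . \tag{15}$$

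Put $h_i=2^{i/2}\mathcal G_i(x^*)=\sqrt{2/n_i}\,\|h_{i-1}\|\sigma(z_i)$, so that $\mathbb E\|h_i\|^2=1$. Let $S_i=U_i^\intercal h_i$. Then $S_0=x^*$ and

$$S_i=n_i^{-1/2}(B_iU_{i-1})^\intercal D_i\Pi_ih_i .$$

Condition on the earlier layers, and let $a=\sqrt\tau\langle v_{i-1},\mu_{i-1}\rangle$, so that $a^2\le\tau$. Given also $(g_i,z_i)$, the rows of $B_iU_{i-1}$ are independent Gaussian vectors with covariance at most $U_{i-1}^\intercal U_{i-1}$. Row $m$ has mean

$$\sqrt\tau\,\frac{(z_i-ag_i)_m}{1-a^2}\,U_{i-1}^\intercal v_{i-1}.$$

Separating the conditional mean gives $S_i=\gamma_iS_{i-1}+e_i$, where

$$\gamma_i=\frac{\sqrt{2\tau}\,\langle z_i-ag_i,\;D_i\Pi_i\sigma(z_i)\rangle}{n_i(1-a^2)},\qquad\mathbb E\|e_i\|\le\frac{C\,\mathbb E\big[\|U_{i-1}\|_F\|h_i\|\big]}{\sqrt{n_i}}\le C\sqrt{\frac{n_0}{n_i}} . \tag{16}$$

Let $p_i=\sqrt q\langle v_i,\mu_i\rangle$. If $\Pi_i$ is omitted, then given the earlier layers $\gamma_i$ is an average of $n_i$ i.i.d. terms of bounded variance. By Gaussian integration by parts and (7), their mean is

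$$\sqrt{2\tau}\,\frac{\kappa'(\sqrt r\,a)}{\sqrt{2\kappa'(r)}}=\sqrt b\,f'(p_{i-1}).$$

The projection changes $\gamma_i$ by at most $Cn_i^{-1}|\langle z_i-ag_i,D_i\mu_i\rangle|\,\|z_i\|$. This has mean at most $Cn_i^{-1/2}$, because $z_i-ag_i$ is independent of $g_i$ given the earlier layers. Hence $\mathbb E|\gamma_i-\sqrt bf'(p_{i-1})|\le Cn_i^{-1/2}$.

Since $p_0=0$, Lemma 4 gives $\sum_i\mathbb E|p_i-f^{\circ i}(0)|\le C\sum_in_i^{-1/2}\le C\omega$. Also $\Gamma_i/\Gamma_{i-1}=\sqrt bf'(f^{\circ(i-1)}(0))$, where $f'$ is Lipschitz and bounded below by a positive constant. We may thus write

$$\gamma_i=(1+\delta_i)\frac{\Gamma_i}{\Gamma_{i-1}},\qquad\mathbb E\sum_i|\delta_i|\le C\omega .$$

Unrolling the recursion gives

$$\hat x=\prod_{i=1}^d(1+\delta_i)\,x^*+\sum_{i=1}^d\prod_{j>i}(1+\delta_j)\,\frac{e_i}{\Gamma_i}+\frac{2^{d/2}}{\Gamma_d}U_d^\intercal\epsilon .$$

Lemma 3 gives $\Gamma_i\ge cb^{-i/2}$. By (15), (16) and Markov's inequality, the following hold together with probability at least $0.9$:

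$$\sum_i|\delta_i|\le C\omega,\qquad\sum_i\frac{\|e_i\|}{\Gamma_i}\le C\omega,\qquad\frac{2^{d/2}}{\Gamma_d}\|U_d^\intercal\epsilon\|\le C\sqrt{\frac{(2b)^dn_0}{n_d}}\,\|\epsilon\| .$$

For $\omega\le c$, every product above is $1+O(\omega)$. This proves the bound for (4).

For the first PLUGIn step, take $D_i=\Pi_i=I$ and condition only on $z_i$. Then (15) holds, and (16) holds with $a=0$. Now $\gamma_i$ has mean $\sqrt{\tau/2}$ and variance at most $C/n_i$. The same unrolling applies with $\Gamma_i=(\tau/2)^{i/2}$, and $2^{d/2}\Gamma_d^{-1}U_d^\intercal y=2^d\hat A_1^\intercal\cdots\hat A_d^\intercal y$. This gives the statement with $2/\tau=2(1+\nu^2)$ in place of $b$. $\square$
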